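# Unsupervised Alignment without a Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Wolf and Benaim attribute the success of unpaired cross-domain mapping to small depth: deep networks can match the target distribution in many ways, and shallow ones in few. We ask what happens in their model, which consists of invertible Leaky ReLU networks without biases, when the depth is not limited at all.

In every dimension $M\ge3$, we determine all limits of networks whose discrepancy tends to zero. The limits are governed by the distribution of the data along each ray from the origin. This decides which domains can be mapped to each other and when the mapping is unique. For a generic smooth source, depth creates no ambiguity: the misalignment is at most linear in the discrepancy, with a constant independent of depth. For the Wasserstein distance the bound is a square root, and both exponents are optimal. For a generic mixture of $k$ Gaussians, small discrepancy forces alignment uniformly over all depths if and only if $k>M/2$.

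## 1 Introduction

Methods such as DiscoGAN (Kim et al., 2017) and CycleGAN (Zhu et al., 2017) learn a mapping between two domains from unmatched samples. They require the mapped source to have a small discrepancy from the target. This appears to leave the mapping undetermined, because any solution can be composed with a density preserving mapping (DPM), which rearranges a domain while nearly preserving its distribution.

Galanti et al. (2018) propose that limited depth removes the ambiguity. Under an identifiability assumption, they bound the number of minimal-depth solutions by the number of DPMs of twice that depth. They predict that shallow DPMs are rare and that alignment is lost when too many layers are added.

This account takes for granted that the unwanted solutions appear once the networks are deep enough. We ask whether they do: *which correspondences can low-discrepancy networks approach if their depth is arbitrary?* The answer turns on a feature of the formal model of Galanti et al. Its layers have no biases, so its networks commute with positive scalings. They can still move rays almost arbitrarily, but each ray takes its own one-dimensional distribution along. Typically, this distribution identifies the ray.

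Sec. 2 states the problem, and Sec. 3 describes all limiting correspondences. Sec. 4 derives criteria for existence and uniqueness, together with sharp stability bounds. Earlier work is discussed in Sec. 5. The proofs are in the appendices.

## 2 The Unbounded Alignment Problem

Fix $M\ge3$, and let $\sigma$ be the coordinatewise Leaky ReLU with slope $0<a\ne1$. A *network* is a map
$$h=W_{n+1}\circ\sigma\circ\dots\circ\sigma\circ W_1,\qquad W_i\in GL_M(\mathbb R),\quad n\ge0 .$$
Its complexity is the least such $n$. Since $\sigma^{-1}(x)=-\sigma(-x/a)$, the networks form a group $\mathcal N$. The Jacobian $J_h=|\det Dh|$ of a network takes its values in a single coset $c\,a^{\mathbb Z}$.

A Borel map is *homogeneous* if $h(\lambda x)=\lambda h(x)$ for all $\lambda>0$. Members of $\mathcal N$ are homogeneous, and so are bias-free ReLU networks of any width.

A *domain* $A$ is a distribution $D_A$ on $\mathbb R^M$ with a density $p_A$. We write $X\sim D_A$, and $h\circ D_A$ for the law of $h(X)$. The discrepancy of Galanti et al. depends on a loss, which they leave unspecified. With the squared loss it takes only the values $0$ and $\infty$, since discriminators can be rescaled. We use the loss $\mathbf 1[|u-v|>1]$. Thus, for $1\le m\le\infty$,
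$$\operatorname{disc}_m(D,D')=\sup_{c_1,c_2}\big|D(|c_1-c_2|>1)-D'(|c_1-c_2|>1)\big|,$$
where $c_1,c_2$ range over networks of complexity at most $m$.

**Definition 1 (Alignment).** An *$m$-alignment* of $A$ with $B$ is a limit in law $(X,Y)$ of pairs $(X,h_n(X))$, where $h_n\in\mathcal N$ and $\operatorname{disc}_m(h_n\circ D_A,D_B)\to0$.

By Lem. 5, every such sequence of pairs has a convergent subsequence, and $Y\sim D_B$. The limit $Y$ need not be a function of $X$.

## 3 The Signature of a Point

### 3.1 An Illustrative Example

Let $D_A$ be Gaussian with mean $v$ and identity covariance. Along the ray through $x$,
$$p_A(\lambda x)\propto\exp\big(\lambda\langle v,x\rangle-\lambda^2|x|^2/2\big).$$
A network maps this ray linearly onto another ray, with constant Jacobian. If it preserves $D_A$, it therefore preserves $\langle v,x\rangle$ and $|x|$, whatever its depth. In a mixture of $k$ Gaussians, each component contributes two such quantities. This suggests that no freedom remains when $2k>M$.

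Two things need proof. First, a network that only approximately preserves $D_A$ can interleave rays so finely that their distributions are averaged, and averaging might create new solutions. Second, when freedom does remain, it must be attainable by invertible networks of width $M$ and fixed slope.

### 3.2 Two Invariants

**Definition 2 (Signature and level).** For a density $p$ and $x\ne0$, the *profile* and *weight* of $x$ are
$$\pi_x(\lambda)=\lambda^{M-1}p(\lambda x)\quad(\lambda>0),\qquad w(x)=\int_0^\infty\pi_x(\lambda)\,d\lambda .$$
The *signature* $S(x)$ is the cumulative distribution function of $\pi_x/w(x)$. The *level* is $\Lambda(x)=\log_a w(x)\bmod 1$.

In other words, $S(x)$ is the law of $|X|/|x|$, given that $X$ lies on the ray through $x$. Rays with $w\in\{0,\infty\}$ have no mass, and we give them the signatures of the standard Gaussian.

Two domains are *compatible* if their signatures have the same law. A domain is *rigid* if $S$ is injective on a Borel set of full measure. For a network $h$, a change of variables shows that, almost everywhere,
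$$\text{the profile of }h\circ D\text{ at }h(x)\text{ is }\pi_x/J_h(x).\tag{1}$$
In particular, the domains are compatible whenever $D_B=y_{AB}\circ D_A$ for some $y_{AB}\in\mathcal N$.

### 3.3 The Set of All Alignments

**Definition 3 (Radial coupling).** A coupling $(X,Y)$ of $D_A$ and $D_B$ is *radial* if $Y/|X|$ and $|X|$ are conditionally independent given $X/|X|$.

A radial coupling is the result of applying a random homogeneous map to $X$.

**Theorem 1.** *Let $A$ and $B$ be two domains.*

*(a) For $1\le m<\infty$, the $m$-alignments are exactly the radial couplings. If $A$ and $B$ are compatible, each of them satisfies $S_B(Y)=S_A(X)$ almost surely.*

*(b) The $\infty$-alignments are exactly the radial couplings for which, for some constant $\gamma\in\mathbb R/\mathbb Z$, almost surely*
$$S_B(Y)=S_A(X)\qquad\text{and}\qquad\Lambda_B(Y)=\Lambda_A(X)+\gamma .\tag{2}$$
*Each of them is attained by networks with $h_n\circ D_A\to D_B$ in total variation.*

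*Proof.* See Appendix C.

## 4 Consequences of the Characterization

The results of this section are proved in Appendix D.

### 4.1 Existence

Galanti et al. (2018, Appendix A.2) assume that the domains of interest can be mapped to each other with arbitrarily small discrepancy. The next theorem says exactly when this is so.

**Theorem 2.** *(a) For $1\le m<\infty$, networks attain arbitrarily small $\operatorname{disc}_m$ both from $A$ to $B$ and from $B$ to $A$ if and only if the domains are compatible.*

*(b) Networks attain arbitrarily small $\operatorname{disc}_\infty$ from $A$ to $B$ if and only if $(S_A,\Lambda_A+\gamma)$ and $(S_B,\Lambda_B)$ have the same law for some $\gamma$.*

### 4.2 Uniqueness

**Theorem 3.** *Let $A$ and $B$ be compatible.*

*(a) If $B$ is rigid, every sequence of homogeneous maps with $\operatorname{disc}_1(h_n\circ D_A,D_B)\to0$ converges in probability to $S_B^{-1}\circ S_A$.*

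*(b) If $B$ is not rigid and $m<\infty$, some sequence of networks has $\operatorname{disc}_m(h_n\circ D_A,D_B)\to0$ and no subsequence that converges in probability. The same holds for $m=\infty$, and for total variation, if $D_B=y_{AB}\circ D_A$ with $y_{AB}\in\mathcal N$ and $p_A$ is continuous and positive at $0$.*

If $D_B=y_{AB}\circ D_A$ for a network $y_{AB}$, the limit in (a) is $y_{AB}$. Thus, discriminators with one hidden layer force alignment on bias-free generators of every depth and width. If both domains are rigid, the limits in the two directions are mutually inverse, although circularity was never imposed.

**Theorem 4.** *A mixture of $k$ nondegenerate Gaussians in $\mathbb R^M$ is never rigid if $k\le M/2$. If $k>M/2$, it is rigid for Lebesgue-almost every choice of weights, means and covariances.*

### 4.3 Stability

Let $\mathcal P$ be the set of positive $C^1$ densities with finite norm $\sup_x(1+|x|)^{M+2}(|p(x)|+|\nabla p(x)|)$, in the topology of this norm. For unit vectors $\theta,\theta'$, put
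$$d(e^t\theta,e^{t'}\theta')=\min\{1,\ |t-t'|+|\theta-\theta'|\},$$
and let $d(x,0)=1$ for $x\ne0$. Networks are Lipschitz for this metric. We denote the associated 1-Wasserstein distance by $\operatorname{Wass}$.

**Theorem 5.** *For every $p_A$ in an open dense subset of $\mathcal P$, the domain $A$ is rigid and there is a constant $K=K(p_A)$ with the following property. Let $y_{AB}\in\mathcal N$, $D_B=y_{AB}\circ D_A$ and $\operatorname{err}(h)=\mathbb E\,d\big(y_{AB}^{-1}(h(X)),X\big)$. Then*
$$\operatorname{err}(h)\le K\operatorname{disc}_\infty(h\circ D_A,D_B)\qquad\text{for all }h\in\mathcal N,\tag{3}$$
$$\operatorname{err}(h)\le K\sqrt{L\cdot\operatorname{Wass}(h\circ D_A,D_B)}\qquad\text{for all homogeneous }h,\tag{4}$$
*where $L$ is the Lipschitz constant of $y_{AB}^{-1}$ for $d$. Neither exponent can be improved, even for networks.*

Taking $y_{AB}=\mathrm{Id}$, every DPM with $\operatorname{disc}_\infty\le\epsilon$, at any depth, lies within $K\epsilon$ of the identity.

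## 5 Discussion

Galanti et al. predict that a one-sided distribution constraint suffices for small networks, and that shallow DPMs are rare. In their formal model, and for rigid domains, both conclusions hold without the restriction on size. The loss of alignment that they observe at large depth does not contradict this. Their experimental generators have sigmoid outputs and are trained on finite samples, whereas our results concern homogeneous maps and population discrepancies. We also assume full-dimensional densities, and we do not control the dependence of $K$ on $M$.

The closest identifiability result is that of Kivva et al. (2022), who identify injective piecewise affine images of Gaussian mixtures up to an affine map. Wu (2026) uses the absence of mixture symmetries to identify the map further. These results assume exact equality of distributions. Thms. 3 and 4 decide, for a fixed generic mixture and bias-free networks, whether identifiability survives small errors uniformly in depth. For $2\le k\le M/2$, the identity is the only exact DPM, yet there are networks that stay away from it and have arbitrarily small total variation error. For $k>M/2$ there are none. Moreover, Thm. 3(a) needs neither Gaussian mixtures, piecewise linearity, nor injectivity of the learned map.

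Moriakov et al. (2020) describe the exact solutions of the unrestricted CycleGAN problem. Uniqueness has been obtained by adding information, such as matched conditional distributions (Shrestha & Fu, 2024) or an aligned pair (Shrestha et al., 2026). It has also been obtained for linear maps (Gulrajani & Hashimoto, 2022), isometries (Syrota et al., 2026) and canonical transports (Xi & Bloem-Reddy, 2023). Here, the information comes from the scaling symmetry of the architecture. Equivariance was used empirically for one-sided mapping by Fu et al. (2019).

Several tools are borrowed. Lem. 9 is a strict convexity argument in the manner of Blackwell (1953), and the test function behind Eq. 4 is the quadratic scoring rule (Gneiting & Raftery, 2007). Lem. 2 adapts the encoding approach to narrow networks (Park et al., 2021; see also Cai, 2023). Approximation by permutations of cubes is classical (see Brenier & Gangbo, 2003). The level is a fixed-slope counterpart of the obstruction that Draxler et al. (2024) found for volume-preserving flows.

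## 6 Conclusion

Without a bound on depth, the only constraints that remain in the model are homogeneity and the discreteness of the Jacobian. Thm. 1 describes exactly which correspondences they permit. For a generic source and a target obtained from it by a network, they permit only one, so a depth restriction is not needed to select the mapping.

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $\theta,\theta'$ | The directions of $X$ and $Y$ on the unit sphere |
| $\bar x$ | The point $r(x)x$, where $r(x)$ is the least median of $S(x)$ |
| $\bar S(x)$ | The *shape* $S(\bar x)$ |
| $\tau(x)$ | The *type* $a^{-\kappa(x)}\pi_{\bar x}$, where $\kappa(x)\in\mathbb Z$ puts its $L^1$ norm in $[1,\max\{a,1/a\})$ |
| $H$ | The hyperplane $\{x_1=1\}$ |
| $\mathcal N_0$ | The group of networks with almost everywhere constant Jacobian |
| $x_i\leftarrow f(x)$ | The map that replaces coordinate $i$ by $f(x)$ |
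| $\lVert\mu\rVert$ | The total variation norm, i.e., the $L^1$ norm of the density |

A *cone* is a Borel union of rays. The point $\bar x$, the shape and the type depend only on the ray of $x$. We have $\pi_{rx}(\lambda)=r^{1-M}\pi_x(r\lambda)$, so $r\mapsto\pi_{rx}$ is continuous in $L^1$. The same formula shows that $S(x)$ determines the shape, and that $(S(x),\Lambda(x))$ determines the type.

The direction $\theta$ has density $w$ on the sphere. In the coordinates $x=\lambda\xi$, with $\xi\in H$, the restriction of the domain to $\{x_1>0\}$ has density $\pi_\xi(\lambda)$.

## B Lemmas

### B.1 Properties of Networks

A *shear* is a map $x_i\leftarrow x_i+f(x)$, where $f$ is homogeneous, does not depend on $x_i$, and vanishes on $\{x_j=0\}$ for some $j\ne i$.

**Lemma 1.** *For every shear and probability measure $\mu$, there are functions $f_n$, not depending on $x_i$, such that $f_n\to f$ in $\mu$-probability and $x_i\leftarrow x_i+f_n(x)$ belongs to $\mathcal N_0$.*

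*Proof.* Let $\mathcal F$ consist of the functions $f$ of the coordinates other than $x_i$ for which $x_i\leftarrow x_i+f(x)$ is a network. Such networks have Jacobian 1. By composition and linear conjugation, $\mathcal F$ is a vector space that contains the linear functions and is invariant under invertible linear substitutions.

By the formula for $\sigma^{-1}$, applying $\sigma$ to $x_j$ and $\sigma^{-1}$ to all other coordinates is a network. Composing with $\sigma$ shows that $x_j\leftarrow\sigma(\sigma(x_j))$ is a network. Conjugating $x_i\leftarrow x_i+x_j$ by it gives $a^2x_j+(1-a^2)x_j^+\in\mathcal F$. Hence $x_j^+\in\mathcal F$.

This holds for all pairs of distinct indices. We may therefore conjugate by $x_j\leftarrow x_j-N\sum_{l\ne i,j}x_l^+$, obtaining
$$\Big(x_j-N\sum_{l\ne i,j}x_l^+\Big)^+\in\mathcal F .$$
Substitute $x_l-\beta_lx_j$ for $x_l$ and let $N\to\infty$. The closure of $\mathcal F$ in $\mu$-probability then contains $x_j^+\prod_l\mathbf 1[x_l/x_j\le\beta_l]$. This closure is a vector space closed under pointwise limits. By the monotone class theorem, it contains $x_j^+$ times any Borel function of the ratios $x_l/x_j$. The same applies to $-x_j$, and $f$ is a sum of two such functions. ∎

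**Lemma 2.** *On any domain, every homogeneous map $g$ is a limit in probability of members of $\mathcal N_0$.*

*Proof.* Let $\mathcal K$ consist of the maps that are limits of members of $\mathcal N_0$ in $\mu$-probability for every probability measure $\mu$. It is closed under pointwise limits, and it contains all shears and all linear maps, including singular ones. It is also closed under composition. To approximate $g_2\circ g_1$, first approximate $g_2$ under $g_1\circ\mu$ by a network, and then use the continuity of that network when approximating $g_1$.

**Part 1: updates in place.** Let $f(x_i,x_j)$ be homogeneous and vanish when $x_j=0$. We claim that $x_i\leftarrow f(x_i,x_j)$ lies in $\mathcal K$. By pointwise approximation, assume that $f(x_i,x_j)\in\delta|x_j|\mathbb Z$ for some $\delta>0$. Take a third index $l$ and perform, in order,
$$x_l\leftarrow\eta x_l+f(x_i,x_j),\qquad x_i\leftarrow\text{the point of }\delta|x_j|\mathbb Z\text{ nearest to }x_l,\qquad x_l\leftarrow(x_l-x_i)/\eta ,$$
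rounding ties upward. Each step is a linear map followed by a shear. At every point, the composition equals the required update once $\eta$ is small enough.

**Part 2: encoding.** Fix a Borel injection $z\mapsto(b_n(z))_{n\ge1}$ of $\mathbb R$ into $\{0,1\}^{\mathbb N}$. Then
$$\Gamma(z_2,\dots,z_M)=\sum_{i=2}^M\sum_{n\ge1}b_n(z_i)3^{-nM-i}$$
is injective, has a Borel inverse on its Borel image, and is a sum of functions of one variable. We work on $\{x_1\ne0\}$, which has full measure. After an arbitrarily small perturbation, $g_3\ne0$ there.

An update and a shear replace $x_2$ by $|x_1|\Gamma(x_2/|x_1|,\dots,x_M/|x_1|)$. The input $x$ is now a homogeneous function of coordinates 1 and 2. Write $g_3(x)$ into coordinate 3, by a linear map and a shear. Update coordinate 2 to $|g_3|\Gamma((g_i/|g_3|)_{i\ne3})$. Now $g(x)$ is a homogeneous function of coordinates 2 and 3. Write $g_i(x)$ into each coordinate $i\ne2,3$, and finally update coordinate 2 to $g_2(x)$. The composition lies in $\mathcal K$ and equals $g$ on $\{x_1\ne0\}$. ∎

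**Lemma 3.** *Let $\rho$ be homogeneous and positive off the origin, and let $\kappa$ be an integer-valued Borel function that is constant on rays. There are networks $u$ for which, with probability arbitrarily close to 1, $J_u(X)=a^{\kappa(X)}$ and the first coordinate $u_1(X)$ is arbitrarily close to $\rho(X)$.*

*Proof.* Ignoring a cone of small mass, assume $\kappa_0\le\kappa\le\kappa_1$. Start with $u=\mathrm{Id}$. For $j=\kappa_0+1,\dots,\kappa_1$, replace $u$ by $\sigma\circ v\circ u$, where $v\in\mathcal N_0$ is chosen by Lem. 2 as follows. With high probability, $v(u(X))$ has signs $(-,+,\dots,+)$ if $\kappa(X)\ge j$, and signs $(+,\dots,+)$ otherwise. Multiply $v$ by a positive scalar so that $J_v=1$. At the end, $J_u=a^{\kappa-\kappa_0}$ with high probability.

Finally, compose with some $v\in\mathcal N_0$ whose first coordinate approximates $\rho\circ u^{-1}$. Rescale its second coordinate so that $J_v=a^{\kappa_0}$. ∎

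**Lemma 4.** *Divide $H$ into a grid of congruent half-open cubes. Let $g$ be an even permutation of finitely many cubes by translations, extended homogeneously and by the identity on $\{x_1\le0\}$. There are networks $g_n$ such that $\|g_n\circ\mu-g\circ\mu\|\to0$ for every finite absolutely continuous measure $\mu$.*

*Proof.* Shears have this approximation property. Indeed, take $f_n\to f$ almost everywhere by Lem. 1, and use continuity of translation in $L^1$ on each line parallel to the $i$th axis, followed by dominated convergence. The property passes to compositions, since pushforward does not increase $\|\cdot\|$.

Shifting one infinite axis-parallel row of cubes by one step is a shear. Since $\dim H\ge2$, each cube $z$ lies on rows in two directions $e_i,e_j$. The commutator of their shifts is a 3-cycle on $\{z,z+e_i,z+e_j\}$. These triples connect the grid, so the 3-cycles generate all even permutations of finite support. ∎

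### B.2 Properties of Discrepancies

**Lemma 5.** *Let $D$ be a domain, $D_n$ probability measures and $1\le m<\infty$. Then $\operatorname{disc}_m(D_n,D)\to0$ if and only if $D_n\to D$ weakly.*

*Proof.* Given $v\ne0$, let $W$ have first row $-(1-\eta)v/|1-a|$. Let its other rows be $\eta$ times fixed vectors that complete $v$ to a basis. As $\eta\downarrow0$, the indicator of $\{|\sigma(Wx)-Wx|>1\}$ tends pointwise to that of $\{\langle v,x\rangle>1\}$. Thus $\operatorname{disc}_1$ controls all these half-spaces, and the Cramér–Wold theorem gives weak convergence.

Conversely, splitting by activation patterns writes $\{|c_1-c_2|\le1\}$ as a disjoint union of at most $4^{mM}$ convex Borel sets. Weak convergence to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao, 1962). ∎

**Lemma 6.** *Let $h\in\mathcal N$ and $\Delta=\operatorname{disc}_\infty(h\circ D_A,D_B)$. The direction densities of $h\circ D_A$ and $D_B$ differ by at most $2\Delta$ in $L^1$, and*
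$$\mathbb E\,\|S_B(h(X))-S_A(X)\|_\infty\le2\Delta,\qquad\mathbb E\left|\frac{J_h(X)\,w_B(h(X))}{w_A(X)}-1\right|\le2\Delta .$$

*Proof.* Let $\rho$ be homogeneous and positive off the origin. Apply Lem. 2 on the average of the two distributions, taking $c_1\to\rho e_1$ and $c_2\to0$. Since $\{\rho=1\}$ is Lebesgue-null, the two masses of $\{\rho\le1\}$ differ by at most $\Delta$.

Write $w',S'$ for the weight and signature of $h\circ D_A$, and $w,S$ for those of $B$. For each direction, let $\alpha=\sup(w'S'-wS)$ and $\beta=\sup(wS-w'S')$, with suprema over the radius. Rational radii suffice, so nearly optimal radii can be selected measurably. They define sets of the form $\{\rho\le1\}$. Hence $\int\alpha\le\Delta$ and $\int\beta\le\Delta$, the integrals being over the sphere.

Letting the radius tend to $0$ and $\infty$ gives $\alpha\ge(w'-w)^+$ and $\beta\ge(w-w')^+$. Since $w'(S'-S)=(w'S'-wS)+(w-w')S$, we obtain
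$$|w-w'|\le\alpha+\beta,\qquad w'\|S'-S\|_\infty\le\alpha+\beta .$$
The quantities $w/w'$ and $\|S'-S\|_\infty$ are constant on rays. Integrate over the sphere and apply Eq. 1. ∎

### B.3 Properties of Radial Couplings

**Lemma 7.** *A coupling of two domains is radial if and only if it is a limit in law of pairs $(X,g_n(X))$ with $g_n$ homogeneous.*

*Proof.* Suppose that $(\theta,g_n(\theta))\to(\theta,Z)$ in law. For bounded continuous $\alpha,\beta$, put $\bar\alpha(\theta)=\mathbb E[\alpha(|X|)\mid\theta]$. Then
$$\mathbb E\,\alpha(|X|)\beta(\theta,g_n(\theta))=\mathbb E\,\bar\alpha(\theta)\beta(\theta,g_n(\theta))\to\mathbb E\,\bar\alpha(\theta)\beta(\theta,Z).$$
The convergence follows by approximating $\bar\alpha$ by continuous functions in $L^1$ of the fixed law of $\theta$. Therefore $(X,g_n(X))\to(X,|X|Z)$, with $Z$ and $|X|$ conditionally independent given $\theta$. Since $g_n(\theta)=g_n(X)/|X|$, every limit is radial.

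Conversely, take a radial coupling and put $Z=Y/|X|$. Partition the sphere into finitely many Borel cells of diameter less than $1/n$. The law of $\theta$ is nonatomic, so on each cell of positive mass some Borel map $g_n$ sends the conditional law of $\theta$ to that of $Z$. Then $(\theta,g_n(\theta))\to(\theta,Z)$. Extend $g_n$ homogeneously and use the first paragraph. ∎

**Lemma 8.** *The radial couplings with $S_A(X)=S_B(Y)$ are exactly those obtained as follows. Couple the directions so that $\bar S_A(\theta)=\bar S_B(\theta')$, draw $R$ from this common distribution, and set $(X,Y)=(R\bar\theta,R\bar\theta')$. In particular, such a coupling is determined by the law of $(\theta,\theta')$.*

*Proof.* Two signatures agree if and only if their shapes and least medians agree. Equivalently, the shapes agree and $(X,Y)=(R\bar\theta,R\bar\theta')$ for some $R$. In that case $Y/|X|=\bar\theta'/|\bar\theta|$. Radiality then says that the law of $R$ given $(\theta,\theta')$ is its law given $\theta$, which is $\bar S_A(\theta)$. Since this also equals $\bar S_B(\theta')$, the construction has the correct marginals. ∎

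Let $\varphi$ be the standard Gaussian density on $\mathbb R$. Define
$$U_A(\theta)=\mathbb E[\varphi(\cdot-\log|X|)\mid\theta]\in L^2(\mathbb R),\qquad\mathcal E(A)=\mathbb E\|U_A(\theta)\|_2^2 .$$
The norm of $U_A(\theta)$ depends only on the shape. Hence compatible domains have the same value of $\mathcal E$.

**Lemma 9.** *If $(X,Y)$ is a radial coupling, then $\mathcal E(B)\le\mathcal E(A)$, with equality if and only if $S_A(X)=S_B(Y)$ almost surely.*

*Proof.* Put $Z=Y/|X|$. By radiality,
$$V:=\mathbb E[\varphi(\cdot-\log|Y|)\mid\theta,Z]=U_A(\theta)(\cdot-\log|Z|).$$
Since $\theta'=Z/|Z|$, we have $\mathbb E[V\mid\theta']=U_B(\theta')$. Therefore
$$\mathcal E(A)-\mathcal E(B)=\mathbb E\|V-U_B(\theta')\|_2^2 .$$
Convolution with $\varphi$ is injective on probability measures. Thus $V=U_B(\theta')$ exactly when the radial law of $B$ in direction $\theta'$ is that of $A$ in direction $\theta$, dilated by $|Y|/|X|$. This is the statement $S_A(X)=S_B(Y)$. ∎

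## C Proof of Thm. 1

**Part 1: finite $m$.** Every alignment is radial by Lems. 5 and 7. Conversely, by Lems. 7 and 2, every radial coupling is a limit of pairs $(X,h_n(X))$ with $h_n\in\mathcal N$. The discrepancy tends to zero by Lem. 5. The statement about compatible domains follows from Lem. 9.

**Part 2: necessity for $m=\infty$.** Let $h_n$ define an $\infty$-alignment. It is radial by Part 1. Write $J_{h_n}\in c_na^{\mathbb Z}$, and pass to a subsequence with $-\log_ac_n\to\gamma$ modulo 1. By Lem. 6, the errors in the two equalities of Eq. 2, evaluated at $(X,h_n(X))$, tend to zero in probability.

Fix $\eta>0$. By Lusin's theorem, each domain has a compact set of directions of mass at least $1-\eta$ on which the profile is nonzero and continuous in $L^1$. The signature and level are continuous on the corresponding cone, away from $0$. Consider the pairs of points in these two cones that satisfy Eq. 2 up to errors at most $\eta$. They form a closed subset of $(\mathbb R^M\setminus\{0\})^2$. By the direction estimate in Lem. 6, $(X,h_n(X))$ lies in this set with probability at least $1-2\eta-o(1)$. By the portmanteau theorem, $(X,Y)$ lies in it with probability at least $1-2\eta$. Let $\eta\to0$.

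**Part 3: sufficiency for $m=\infty$.** Let $(X,Y)$ be radial and satisfy Eq. 2. Dilating $B$ adds a constant to its level, so we may assume $\gamma=0$. Then $\tau_A(X)=\tau_B(Y)$ almost surely. Fix $0<\eta<1/2$.

*Matching cones.* Choose finitely many disjoint cones $F_j$ that cover $D_A$-mass at least $1-\eta$, on each of which the directions and the types have diameter less than $\eta$. Choose $F'_l$ similarly for $B$. Index by $i$ the pairs $(j,l)$ with
$$q_i:=\Pr[X\in F_j,\ Y\in F'_l]>0 .$$
The direction laws are nonatomic. Hence there are disjoint cones $E_i\subset F_j$ and disjoint cones $E'_i\subset F'_l$, each of mass $q_i$. Let $\mu_i$ and $\mu'_i$ be the restrictions of the two domains to them. We have $\sum q_i\ge1-2\eta$. Since $q_i>0$, some type $\tau_i$ is within $\eta$ of all types on $E_i$ and on $E'_i$.

*Moving the cones to a common hyperplane.* Apply Lem. 3 with $\rho(x)=1/r_A(x)$ and with the exponent $\kappa$ from the definition of the type. Note that $x/\rho(x)=\bar x$. By continuity of the profile along rays, we obtain a network $u$ and a cone $G$ of mass at least $1-\eta$ on which
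$$u_1>0,\qquad\big\|\pi_{x/u_1(x)}/J_u(x)-\tau_A(x)\big\|_1\le\eta .$$
Put $V_i=u(E_i\cap G)\cap H$. By Eq. 1, the profiles of $u\circ D_A$ on $V_i$ are within $2\eta$ of $\tau_i$ and have norm at least $1/2$. In particular, the volume of $V_i$ satisfies $|V_i|\le2q_i$. Let $[V,\tau]$ denote the measure with density $\mathbf 1_V(\xi)\tau(\lambda)$ in the coordinates $x=\lambda\xi$. Then
$$\sum_i\|u\circ\mu_i-[V_i,\tau_i]\|\le\eta+2\eta\sum_i|V_i|\le5\eta .$$
The same construction for $B$ gives $u'$ and $V'_i$. Comparing total masses,
$$\sum_i\|\tau_i\|_1\,\big||V_i|-|V'_i|\big|\le10\eta .$$

*Permuting cubes.* Approximate the disjoint sets $V_i$ by disjoint finite unions of cubes from a fine grid, and do the same for the $V'_i$ in the same grid. Discard surplus cubes so that the two unions with index $i$ have equally many. The total volume error, weighted by $\|\tau_i\|_1$, can be kept below $11\eta$. Some permutation of finitely many cubes maps each union to its partner, and a transposition of unused cubes makes it even. Approximate it by a network $g$ using Lem. 4, and set $h=(u')^{-1}\circ g\circ u$. Then
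$$\sum_i\|h\circ\mu_i-\mu'_i\|\le22\eta .$$

It follows that $\|h\circ D_A-D_B\|\le26\eta$, and that $h$ maps each $E_i$ into $E'_i$ except on a set of total mass at most $22\eta$. As $\eta\to0$, the joint law of the directions of $X$ and $h(X)$ therefore tends to that of $(\theta,\theta')$. By Part 2 and Lem. 8, every subsequential limit of $(X,h(X))$ is the given coupling. ∎

## D Proofs of the Consequences

### D.1 Proof of Thm. 2

Arbitrarily small discrepancy is attainable if and only if an alignment exists.

(a) If radial couplings exist in both directions, Lem. 9 gives $\mathcal E(A)=\mathcal E(B)$. The couplings then preserve signatures, so the domains are compatible. Conversely, compatible domains have the same law of shapes. Draw a shape, draw $\theta$ and $\theta'$ independently given it, and apply Lem. 8. We call the result the *canonical coupling*. It is radial in both directions, so Thm. 1(a) applies.

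(b) Necessity follows from Eq. 2. For sufficiency, dilate $B$ so that $\gamma=0$. The types then have the same law. Couple the directions so that their types agree, and apply Lem. 8. The profiles at $X$ and $Y$ differ by a power of $a$, so Thm. 1(b) applies. ∎

### D.2 Proof of Thm. 3

(a) By rigidity and compatibility, $y=S_B^{-1}\circ S_A$ is a Borel map defined almost everywhere. By Lems. 5, 7 and 9, the pairs $(X,h_n(X))$ are tight, and every limit preserves signatures. Hence they converge in law to $(X,y(X))$. Choose a continuous $y'$ with $\mathbb E\min\{1,|y-y'|\}<\eta$. Then $\limsup\mathbb E\min\{1,|h_n-y'|\}<\eta$. As $\eta$ is arbitrary, $h_n\to y$ in probability.

(b) In the canonical coupling, $\theta'$ is conditionally independent of $X$ given the shape. If $Y$ were a function of $X$, then $\theta'$ would be a function of the shape. Then $Y$ would be a function of $S_B(Y)$, and $B$ would be rigid. Thus the networks that approach this coupling have no subsequence that converges in probability.

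Under the additional assumptions, $A$ is also not rigid, by Eq. 1. Equal signatures give $p_A(\lambda x)=c\,p_A(\lambda x')$ for almost all $\lambda$, and letting $\lambda\to0$ gives $c=1$. The canonical coupling of $A$ with itself therefore satisfies Eq. 2. Apply Thm. 1(b) and compose with $y_{AB}$. ∎

### D.3 Proof of Thm. 4

Write
$$p(\lambda x)=\sum_{j=1}^k\omega_j\exp\big(\lambda b_j(x)-\lambda^2Q_j(x)\big),$$
with $\omega_j>0$, linear forms $b_j$ and positive definite quadratic forms $Q_j$. Define $T=(b_j,Q_j)_{j\le k}:\mathbb R^M\to\mathbb R^{2k}$. Since $p(0)>0$, two points have the same signature exactly when $p(\lambda x)=p(\lambda x')$ for all $\lambda>0$. This holds whenever $T(x)=T(x')$.

**Case $2k\le M$.** We show that $T$ is not injective on any set of full measure. If its maximal rank is less than $M$, this follows from the constant rank theorem and Fubini's theorem. Otherwise $2k=M$, and by Sard's theorem $T$ attains a regular value. Since $Q_1$ is positive definite, $T$ is proper and not surjective, so its degree modulo 2 is zero. The regular value therefore has at least two preimages. Local inversion gives a diffeomorphism $\phi$ between disjoint open sets with $T\circ\phi=T$. Every set of full measure contains some pair $x,\phi(x)$.

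**Case $2k>M$.** The forms $(b_j,Q_j)_j$ are smooth coordinates for the means and covariances, and they range over an open subset of some $\mathbb R^N$. Fix $x\ne0$. For $x'\ne\pm x$, the equation $T(x)=T(x')$ imposes $2k$ independent linear conditions on these coordinates. The pairs consisting of $x'$ and a solution form a manifold of dimension $M+N-2k<N$, whose projection to $\mathbb R^N$ is null. The case $x'=-x$ requires $b_1(x)=0$, which is also a null condition. By Fubini's theorem, for almost all parameters, almost every $x$ is the only preimage of $T(x)$.

For almost all parameters, the $\omega_j$ are distinct, and the values $Q_j(x)$ are distinct for almost every $x$. The functions $\exp(\lambda b-\lambda^2q)$ for distinct pairs $(b,q)$ are linearly independent, as their growth rates differ. For such $x$, equality of signatures therefore matches the $k$ terms bijectively, and the distinct weights force each index to match itself. Hence $T(x)=T(x')$, and $x=x'$. ∎

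### D.4 Proof of Thm. 5

Let $f(t,\theta)=e^{Mt}p_A(e^t\theta)/w_A(\theta)$ be the conditional density of $\log|X|$, and let $F(t,\theta)$ be its distribution function. The function $f$ and its first derivatives are continuous and $O(e^{-|t|})$.

**Part 1: the open dense set.** For $j=1,\dots,2M$, define $q_j(\theta)$ by $F(q_j(\theta),\theta)=j/(2M+1)$. By the implicit function theorem, these quantiles are $C^1$ and depend continuously on $p_A$ in the $C^1$ norm. Consider the map
$$Q=(q_j-q_1)_{j\ge2}$$
from the sphere to $\mathbb R^{2M-1}$. Embeddings of a compact $n$-manifold into $\mathbb R^{2n+1}$ are open and dense among $C^1$ maps (Hirsch, 1976, Ch. 2). In particular, the densities for which $Q$ is an embedding form an open set.

For density, take a smooth bump $\chi$ of small support with $\chi(0)=1$. Given $C^1$-small functions $\beta_j$, push the domain forward by
$$t\mapsto t+\sum_j\beta_j(\theta)\chi(t-q_j(\theta)).$$
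The new quantiles are $q_j+\beta_j$. The density changes only on a compact set away from the origin, and it tends to $p_A$ in $C^1$ as the $\beta_j$ tend to zero. Thus every sufficiently small perturbation of $Q$ is realized.

**Part 2: the linear bound.** Suppose that $Q$ is an embedding. Let $b>0$ be a lower bound for $f$ within distance 1 of the quantiles. Take $x=e^t\theta$ and $x'=e^{t'}\theta'$, and put
$$\eta=\|S_A(x)-S_A(x')\|_\infty=\sup_z|F(z,\theta)-F(z+t'-t,\theta')| .$$
If $\eta<b$, choosing $z=q_j(\theta)$ gives $|q_j(\theta)+t'-t-q_j(\theta')|\le\eta/b$ for all $j$. Hence $|Q(\theta)-Q(\theta')|=O(\eta)$. It follows that $|\theta-\theta'|=O(\eta)$, and then that $|t-t'|=O(\eta)$. Since $d\le1$, there is $c>0$ such that, for all nonzero $x,x'$,
$$\|S_A(x)-S_A(x')\|_\infty\ge c\,d(x,x').\tag{5}$$
Thus $A$ is rigid. As $S_B=S_A\circ y_{AB}^{-1}$ almost everywhere, Lem. 6 gives Eq. 3.

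**Part 3: the Wasserstein bound.** The map $(s,\theta)\mapsto f(\cdot-s,\theta)$ is $C^1$ into both $L^1$ and $L^2$, with the same derivative. The $L^1$ distance between densities dominates the uniform distance between their distribution functions. By Eq. 5, the map is therefore an injective immersion, and so it is bi-Lipschitz into $L^2$ on compact sets. As $|s|\to\infty$, the inner product of $f(\cdot-s,\theta)$ and $f(\cdot,\theta')$ tends to zero uniformly. Hence, for some $c'>0$,
$$\|f(\cdot-s,\theta)-f(\cdot,\theta')\|_2\ge c'\,d(\theta,e^s\theta'),\qquad\|f(\cdot,\theta)\|_2\ge c' .$$

Define $\psi(e^t\theta)=2f(t,\theta)-\|f(\cdot,\theta)\|_2^2$ and $\psi(0)=0$. This function is Lipschitz for $d$. Put $g=y_{AB}^{-1}\circ h$ and write $g(\theta)=e^s\theta'$. Integrating along each ray,
$$\mathbb E\psi(X)-\mathbb E\psi(g(X))=\mathbb E\|f(\cdot-s,\theta)-f(\cdot,\theta')\|_2^2,$$
where the integrand is read as $\|f(\cdot,\theta)\|_2^2$ if $g(\theta)=0$. The right side is at least $c'^2\operatorname{err}(h)^2$. The left side is at most $\operatorname{Lip}(\psi)\,L\operatorname{Wass}(h\circ D_A,D_B)$. This proves Eq. 4.

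**Part 4: optimality.** Take $y_{AB}=\mathrm{Id}$ and a small $\eta>0$. The network $e^\eta\mathrm{Id}$ has error $\eta$ and changes $D_A$ by $O(\eta)$ in total variation. Hence the exponent in Eq. 3 is optimal.

Next, let $Y=e^{\pm\eta}X$ with an independent fair sign. If $\phi$ is bounded and 1-Lipschitz in $t$, then on each ray
$$\int[\phi(t+\eta)+\phi(t-\eta)-2\phi(t)]f(t)\,dt=\int[\phi(t+\eta)-\phi(t)][f(t)-f(t+\eta)]\,dt\le\eta^2\|\partial_tf\|_1 .$$
By Kantorovich duality, the law of $Y$ is at Wasserstein distance $O(\eta^2)$ from $D_A$, while $d(X,Y)=\eta$. The coupling is radial, so networks approach it by Thm. 1(a). Hence the exponent in Eq. 4 is optimal. ∎
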